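\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf{Remark}}[section]
\newtheorem{example}{\bf{Example}}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ConvD}{\overset{d}{\rightarrow}}
\newcommand{\ConvP}{\overset{p}{\rightarrow}}

\title{Densities for the self-normalized limit and for rational functionals of self-similar processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-normalized block sampling estimates the law of
$T=Y(1)/[\int_0^1\{Y(v)-vY(1)\}^2dv]^{1/2}$, where $Y$ is the unknown limit of the partial sum process. We prove that $T$ has a density for every c\`adl\`ag self-similar process $Y$ with stationary increments and index $0<H<1$ which is almost surely not identically zero. No moment, mixing, ergodicity or Gaussian assumption is made. More generally, for such $Y$, a non-constant rational function of $Y(1)$ and of integrals $\int_0^1\phi Y^k$ with analytic weights $\phi$ has a density, except possibly when it can be written, with polynomial weights, as a ratio of two polynomials of equal weighted degree. For each $H$ we exhibit a singular law in the exceptional class, and we show that the batch means $t$-statistic can also have a singular limit. It follows that block sampling intervals based on $T$ are asymptotically exact at every level whenever the block sampling estimator is weakly consistent.
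\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\ldots,X_n$ be observations from a stationary sequence with mean $\mu$, and put $S_k=X_1+\cdots+X_k$. Inference on $\mu$ is commonly based on an invariance principle
\begin{equation}\label{eq:ip}
\{n^{-H}\ell(n)^{-1}(S_{\lfloor nt\rfloor}-\lfloor nt\rfloor\mu),\ 0\le t\le 1\}\Rightarrow\{Y(t),\ 0\le t\le 1\},
\end{equation}
where $0<H<1$, $\ell$ is slowly varying, and $Y$ is self-similar with index $H$ and has stationary increments ($H$-sssi); see Lamperti (1962). The limit may be a Brownian motion, a stable L\'evy process, a Hermite process, or something less familiar. The unknown rate in (\ref{eq:ip}) disappears if one divides by
$D_n=\{n^{-1}\sum_{k=1}^n(S_k-kS_n/n)^2\}^{1/2}$, as in Lobato (2001) and Shao (2010):
\begin{equation}\label{eq:T}
T_n^*=\frac{S_n-n\mu}{D_n}\ConvD T=\frac{Y(1)}{D},\qquad D^2=\int_0^1\{Y(v)-vY(1)\}^2dv.
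\end{equation}

Bai, Taqqu and Zhang (2016) estimate the distribution function $F$ of $T$ by block sampling, and thereby obtain one procedure for short and long memory and for light and heavy tails. The appeal of their approach is that $Y$ is left unspecified. For the same reason, little is known about $F$. Their uniform consistency theorem is conditional on $F$ being continuous, and the same proviso appears in Bai and Taqqu (2017). This raises the question of how regular the limit law of a statistic must be when (\ref{eq:ip}) is all that one knows.

Existing density results rely on a model for the limit. Logan, Mallows, Rice and Shepp (1973) computed the limiting density of Student-type ratios for independent heavy-tailed data. Functionals of Gaussian or Poisson noise can be treated by Malliavin calculus or by stratification; see Shigekawa (1980) and Davydov, Lifshits and Smorodina (1998). For general $H$-sssi processes with $0<H<1$, the closest earlier results are those of O'Brien and Vervaat (1983), who showed that $Y(1)$ has no atom away from zero and bounded its concentration function, and of Vervaat (1985), who showed that nonzero paths have nowhere bounded variation. Regularity of $Y(1)$ does not pass to ratios, however, because a ratio discards the scale.

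The present paper proves that $T$ has a density whenever $Y$ is c\`adl\`ag, $H$-sssi with $0<H<1$, and almost surely not identically zero. This is one case of Theorem \ref{thm:main}, which concerns rational functions of $Y(1)$ and of integrals $\int_0^1\phi Y^k$ with analytic $\phi$. The theorem gives a density to every non-constant polynomial in these variables, and to every ratio outside an explicit class. The conclusion depends on the normalizer: for each $H\in(0,1)$ there is a limit $Y$ for which the batch means $t$-statistic is singular, as is a ratio in the excluded class. For the same $Y$, any three of our variables are jointly singular, so the theorem cannot be obtained from a joint density.

The proof is pathwise. We fix a path and take the end points of the block as the only source of randomness. We first show that the graph of the path has an exact local dimension greater than one. Seen from one end point, a statistic is locally a linear projection of the graph, and its regularity depends on how widely the direction of this projection varies as the other end point moves. The main observation is that this direction is again a statistic of the same class. Alternating between the end points therefore raises a lower bound on the dimension of all these laws, by a fixed amount each time, until they are absolutely continuous.

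Several ingredients come from fractal geometry. The ergodic argument for exact dimension follows the pattern of Feng and Hu (2009), and the average over directions is that of Falconer (1982) and Peres and Schlag (2000). Linearization at many scales is used by Hochman and Shmerkin (2012) and Keleti and Shmerkin (2019), and a bootstrap between two measures is used for radial projections by Orponen, Shmerkin and Wang (2024). Deriving a density from a local approximation is an idea of Fournier and Printems (2010). Estimates in $L^1$ for smoothed measures were recently applied to projections of dynamically defined measures by Algom, Rodriguez Hertz and Wang (2026) and Jin and Sahlsten (2026). See also Liu (2026) for distance sets of regular sets.

Section \ref{sec:main} states the results and Section \ref{sec:theory} proves them. Section \ref{sec:examples} gives applications and the counterexamples.

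\section{Self-Normalized Limits}\label{sec:main}

A process with stationary increments extends to negative times, so we index $Y$ by $\R$. We assume:

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{S1.} $Y$ is a real $H$-sssi process with c\`adl\`ag paths, and $0<H<1$.

\smallskip
\textbf{S2.} $\PP(Y\equiv0)=0$.
}}
\bigskip

\noindent Assumption S2 is needed for $T$ to be defined.

Let $\mathcal A$ be the space of real functions analytic in a neighborhood of $[0,1]$, and let $\mathcal P\subset\mathcal A$ be the polynomials. Take $\phi_1,\ldots,\phi_m\in\mathcal A$, $m\ge0$, such that no nontrivial linear combination of them lies in $\mathcal P$. For integers $j\ge0$, $k\ge1$ and $1\le i\le m$, consider
\begin{equation}\label{eq:vars}
\xi_0=Y(1),\qquad \xi_{j,k}=\int_0^1v^jY(v)^kdv,\qquad \zeta_{i,k}=\int_0^1\phi_i(v)Y(v)^kdv.
\end{equation}
Any finite family of integrals with analytic weights can be expressed linearly in such variables. If $R$ is a formal rational function of the symbols (\ref{eq:vars}), we write $R(Y)$ for the corresponding random variable. We assign the degrees
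\[
\deg\xi_0=H,\qquad \deg\xi_{j,k}=1+j+kH.
\]
Degrees add under multiplication, and the degree of a nonzero polynomial in the $\xi$'s is the largest degree of its monomials.

\begin{theorem}\label{thm:main}
Assume S1 and S2. Let $P_1,P_2$ be nonzero real polynomials in finitely many of the variables (\ref{eq:vars}), and let $R=P_1/P_2$.
\begin{enumerate}
\item[(a)] $P_2(Y)\ne0$ almost surely. Unless $R$ is constant, the law of $R(Y)$ has no atoms.
\item[(b)] $R(Y)$ has a density in each of the following cases:
\begin{enumerate}
\item[(i)] the rational function $R$ depends on at least one $\zeta_{i,k}$;
\item[(ii)] $P_1$ and $P_2$ involve only the $\xi$'s, and $\deg P_1\ne\deg P_2$.
\end{enumerate}
\end{enumerate}
In particular, every non-constant polynomial in the variables (\ref{eq:vars}) has a density.
\end{theorem}

Example \ref{ex:singular} shows that the degree condition in (ii) cannot be dropped.

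\begin{corollary}\label{cor:T}
Under S1 and S2, the limit $T$ in (\ref{eq:T}) has a density.
\end{corollary}
\begin{proof}
The polynomial $D^2=\xi_{0,2}-2\xi_0\xi_{1,1}+\xi_0^2/3$ has degree $2+2H$, while $\xi_0^2$ has degree $2H$. Hence $T^2$ has a density, and so does $T$.
\end{proof}

We now return to block sampling. For a block size $b_n$, compute the statistic $T^*_{b_n}$ on each of the blocks $X_i,\ldots,X_{i+b_n-1}$, $1\le i\le n-b_n+1$, with $\mu$ replaced by $\bar X_n=S_n/n$. Let $\widehat F_n$ be the empirical distribution function of these values, and let $\widehat q_\alpha=\inf\{x:\widehat F_n(x)\ge\alpha\}$. Assuming (\ref{eq:ip}) in Skorokhod's $M_2$ topology, $b_n\to\infty$ and $b_n=o(n)$, Bai, Taqqu and Zhang (2016, Theorems 3.1 and 3.2) obtain (\ref{eq:T}) and the weak consistency
\begin{equation}\label{eq:weak}
\widehat F_n(x)\ConvP F(x)\quad\text{at every continuity point $x$ of $F$}.
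\end{equation}
They do so for strong mixing sequences, and for Gaussian subordinated sequences satisfying their Assumptions A1 and A3.

\begin{corollary}\label{cor:block}
Assume S1, S2, (\ref{eq:T}) and (\ref{eq:weak}). Then $\sup_x|\widehat F_n(x)-\PP(T_n^*\le x)|\ConvP0$, and
\[
\PP(\mu\le\bar X_n-\widehat q_\alpha D_n/n)\to1-\alpha\qquad\text{for every }\alpha\in(0,1).
\]
Moreover, for almost every $\alpha$, $F$ has a finite positive derivative at its $\alpha$-quantile.
\end{corollary}
\begin{proof}
Since $F$ is continuous, monotonicity makes both (\ref{eq:T}) and (\ref{eq:weak}) uniform in $x$. Thus $\widehat F_n(T_n^*)=F(T_n^*)+o_p(1)$ converges in law to a uniform variable, and the coverage event is $\{\widehat F_n(T_n^*)\ge\alpha\}$. Finally, absolute continuity gives $0<F'(T)<\infty$ almost surely, and $T$ has the law of the quantile of $F$ at a uniform level.
\end{proof}

\begin{remark}
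The coverage statement uses only part (a) of Theorem \ref{thm:main}. The last statement uses part (b). It says that, at almost every level, an error in the critical value produces an error of the same order in the limiting coverage. For a singular law the derivative is infinite at almost every level.
\end{remark}

\section{Distribution Theory}\label{sec:theory}

We write $|B|$ for Lebesgue measure and $\Psi_*\Gamma$ for the image of a measure $\Gamma$ under a map $\Psi$. The \emph{local dimension} of $\Gamma$ at $p$ is $\lim_{r\to0}\log\Gamma(B(p,r))/\log r$, when the limit exists. We write $\dim\Gamma\ge\sigma$ if $\Gamma$ vanishes on all Borel sets of Hausdorff dimension less than $\sigma$. This holds if and only if the lower limit of the same ratio is at least $\sigma$ almost everywhere (Falconer, 1997, Chapter 10). The differentiation and maximal theorems for Radon measures used below are in Mattila (1995, Chapter 2).

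The \emph{graph measure} of a bounded Borel function $y$ on $[0,1]$ is the image of Lebesgue measure under $t\mapsto(t,y(t))$. Only two properties of the paths will be needed.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{G1.} For some $\eta\in(0,1)$ and almost every $t$, $y(v)-y(t)=O(|v-t|^\eta)$ as $v\to t$.

\smallskip
\textbf{G2.} The local dimension of the graph measure $\Gamma$ exists and exceeds $1$ at $\Gamma$-almost every point.
}}
\bigskip

\subsection{The graph of the limit process}

The law of $Y$ is preserved by the zoom $(\vartheta y)(t)=2^Hy(t/2)$. Also, $Y_t:=Y(t+\cdot)-Y(t)$ has the law of $Y$ for each $t$. By Fubini's theorem, a measurable property holds almost surely for $Y$ if and only if, almost surely, it holds for $Y_t$ for almost every $t$ in a given interval. We call this \emph{transfer}.

\begin{lemma}\label{lem:erg}
Let $(u_n)_{n\ge0}$ be a real stationary sequence.
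\begin{enumerate}
\item[(a)] If $u_{n+1}-u_n$ is bounded above by a constant, then $u_n/n\to0$ almost surely.
\item[(b)] If $\sum_{j<n}u_j\to\infty$ almost surely, then $\liminf n^{-1}\sum_{j<n}u_j>0$ almost surely.
\item[(c)] If functionals $f_k$ of $Y$ converge almost surely to $f$ and $\E\sup_k|f_k|<\infty$, then $n^{-1}\sum_{j<n}|f_{n-j}-f|\circ\vartheta^j\to0$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the ergodic theorem applied to the increments shows that $u_n/n$ converges almost surely in $[-\infty,\infty)$, and by stationarity it tends to $0$ in probability. Part (b) is due to Kesten (1975) and part (c) to Maker (1940).
\end{proof}

\begin{lemma}\label{lem:level}
Under S1 and S2, $\PP(Y(t)=0)=0$ for $t\ne0$, and almost surely all level sets of $Y$ are Lebesgue null.
\end{lemma}
\begin{proof}
A path has at most countably many level sets of positive measure. Hence almost every $t$ either lies in a null level set or is a density point of its level set. By transfer, almost surely $\{Y=0\}$ either is null or has density one at the origin.

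Let $u_n$, $n\in\Z$, be the proportion of $[-2^{-n},2^{-n}]$ on which $Y\ne0$. This sequence is stationary. By Poincar\'e recurrence, on the event $\{\lim_{n\to\infty}u_n=0\}$ all the $u_n$ vanish almost surely, and then $Y\equiv0$ by right continuity. So S2 implies that $\{Y=0\}$ is almost surely null. The first claim follows from Fubini's theorem and self-similarity, and the second by transfer.
\end{proof}

\begin{proposition}\label{pro:graph}
Under S1 and S2, almost every path of $Y$ on $[0,1]$ satisfies G1 and G2.
\end{proposition}
\begin{proof}
The sequence $u_n=\log_2(2^{Hn}\sup_{|t|\le2^{-n}}|Y(t)|)$ is finite and stationary, and its increments are at most $H$. Lemma \ref{lem:erg}(a) and transfer give G1 with $\eta=H/2$. To prove G2, put
\[
M(u,v)=|\{t:|t|\le u,\ |Y(t)|\le v\}|,\qquad f_k=\log_2\frac{M(1,2^{-Hk})}{M(1/2,2^{-Hk})}\ge0.
\]
Here $M(u,v)>0$ for $u,v>0$, since $Y$ is right continuous and $Y(0)=0$.

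\medskip\noindent\emph{Step 1: $\sup_kf_k$ is integrable.}
For an interval $I$, let $\omega_I$ be the image under $Y$ of Lebesgue measure on $I$. Let $J=[-1,2]$. For $t\in I=[0,1/2]$,
\[
\sup_k2^{f_k(Y_t)}\le\sup_{v>0}\frac{\omega_J(B(Y(t),v))}{\omega_I(B(Y(t),v))}.
\]
By the weak type maximal inequality, the set of $t\in I$ where the right side exceeds $a$ has measure at most $C/a$, with $C$ an absolute constant. Taking expectations gives $\PP(\sup_kf_k>x)\le2C2^{-x}$.

\medskip\noindent\emph{Step 2: $f_k$ converges to a limit $f$ whose ergodic average is less than $1$.}
Fix a path. Disintegrate Lebesgue measure on $J$ as $\int\lambda_x\,\omega_J(dx)$, where $\lambda_x$ is a probability measure carried by $\{Y=x\}$. For $\omega_J$-almost every $x$, the differentiation theorem gives
\[
\omega_I(B(x,v))/\omega_J(B(x,v))\to\lambda_x(I),\qquad v\downarrow0,
\]
for all intervals $I\subset J$ with rational end points. By monotonicity this extends to every interval whose end points are not atoms of $\lambda_x$.

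Put $a_j(t)=\lambda_{Y(t)}([t-2^{-j},t+2^{-j}])$, which is positive for almost every $t$. By Lemma \ref{lem:level}, almost surely, for almost every $t\in(0,1)$ we have $Y(t\pm2^{-j})\ne Y(t)$ for all $j\ge0$. The points $t\pm2^{-j}$ are then not atoms of $\lambda_{Y(t)}$, and therefore
\[
\lim_kf_k(\vartheta^jY_t)=\log_2\{a_j(t)/a_{j+1}(t)\}.
\]
By transfer, $f=\lim_kf_k$ exists almost surely. Moreover,
\[
\sum_{j<n}\{1-f(\vartheta^jY_t)\}=\log_2\{2^na_n(t)/a_0(t)\}.
\]
Level sets are null, so $\lambda_x$ is singular, and its symmetric derivative is infinite $\lambda_x$-almost everywhere. The last display thus tends to infinity for almost every $t$. By transfer, Birkhoff's theorem and Lemma \ref{lem:erg}(b),
\[
\beta:=\lim_nn^{-1}\sum_{j<n}f\circ\vartheta^j<1\qquad\text{almost surely.}
\]

\noindent\emph{Step 3: the local dimension.}
The sequence $n+\log_2M(2^{-n},2^{-Hn})=\log_2M(1,1)\circ\vartheta^n$ is stationary with increments at most $1$, so it is $o(n)$. Telescoping and using Lemma \ref{lem:erg}(c), we get
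\begin{align*}
\log_2M(2^{-\lfloor Hn\rfloor},2^{-Hn})
&=\log_2M(2^{-n},2^{-Hn})+\sum_{j=\lfloor Hn\rfloor}^{n-1}f_{n-j}\circ\vartheta^j\\
&=-n+(1-H)\beta n+o(n).
\end{align*}
The rectangle on the left is comparable to a ball of radius $2^{-Hn}$. So the local dimension of the two-sided graph at the origin exists and equals
\[
\frac{1-(1-H)\beta}{H}=1+\frac{(1-H)(1-\beta)}{H}>1.
\]
Transfer gives G2.
\end{proof}

\subsection{A projection estimate}

Fix $\eta\in(0,1)$, and let $\pi_c(e)=ce_1+e_2$ for $e\in\R^2$. We say that $\Psi:\R^2\to\R$ \emph{has slope $c$ at $p$} if, for some $b\ne0$,
\[
\Psi(p+e)=\Psi(p)+b\,\pi_c(e)+O(|e|^{1+\eta}),\qquad e\to0.
\]

\begin{proposition}\label{pro:gain}
Let $0<\kappa<1$ and $0\le\sigma\le1$, and put $\tau=\sigma+\kappa$. Let $\Gamma$ be a finite Borel measure on $\R^2$ whose local dimension exists and exceeds $1+2\kappa$ almost everywhere. Let $(S,\rho)$ be a finite measure space, let $c:S\times\R^2\to\R$ be measurable, and let $\Psi_s$, $s\in S$, be Borel functions on $\R^2$. Suppose that
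\begin{enumerate}
\item[(i)] $\Psi_s$ has slope $c(s,p)$ at $p$, for $\rho\times\Gamma$-almost every $(s,p)$;
\item[(ii)] $\dim c(\cdot,p)_*\rho\ge\sigma$, for $\Gamma$-almost every $p$.
\end{enumerate}
Then, for $\rho$-almost every $s$, the measure $(\Psi_s)_*\Gamma$ is absolutely continuous if $\tau>1$, and has dimension at least $\tau$ if $\tau<1$.
\end{proposition}

\begin{proof}
Let $0<\epsilon<\kappa/3$; it will range over a sequence tending to zero. Up to a $\Gamma$-null set, the plane is a countable union of bounded Borel sets $K$, for each of which there are $d>1+2\kappa$ and $C$ with
\[
C^{-1}r^{d+\epsilon}\le\Gamma(B(p,r))\le Cr^{d-\epsilon},\qquad p\in K,\ 0<r\le1.
\]
Fix one such $K$, and let $\Gamma_K$ be the restriction of $\Gamma$ to it. Below, the constants $C$ never depend on the scale. We have $\Gamma_K(B(p,r))\le Cr^{d-\epsilon}$ for all balls, and
\begin{equation}\label{eq:count}
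\text{$K$ meets at most $Cr^{-d-\epsilon}$ dyadic squares of side $r\le1$.}
\end{equation}
Let $Q_n(p)$ denote the dyadic square of side $2^{-n}$ containing $p$.

\medskip\noindent\emph{Step 1: averaging over slopes.}
For a dyadic square $Q$ of side $r$, let $\nu_Q$ be the image of $r^{-d}\Gamma_K|_Q$ under the homothety of $Q$ onto $[0,1)^2$. It gives mass at most $Cr^{-\epsilon}h^{d-\epsilon}$ to any ball of radius $h$. Testing against a compactly supported function whose Fourier transform dominates the indicator of the unit ball, we get, for $|g|\le1$ and $N\ge1$,
\begin{equation}\label{eq:ball}
\int_{|w|\le N}|\widehat{g\nu_Q}(w)|^2dw\le CN^2(\nu_Q\times\nu_Q)\{|e-e'|\le1/N\}\le Cr^{-2\epsilon}N^{2-d+\epsilon}.
\end{equation}
The Fourier transform of $(\pi_c)_*\nu_Q$ is $u\mapsto\widehat\nu_Q(cu,u)$. Define
\[
\mathcal E(Q,c)=\int_\R|\widehat\nu_Q(cu,u)|^2(1+|u|)^{\tau-1}du.
\]

Put $\sigma'=\max(\sigma-\epsilon,0)$, and let $\lambda$ be a compactly supported measure with $\lambda(I)\le C|I|^{\sigma'}$ for all intervals $I$. If $N\le|u|\le2N$, the image of $\lambda$ under $c\mapsto cu$ gives mass at most $CN^{-\sigma'}$ to each unit interval. On a unit interval, any smooth $g$ satisfies $\sup|g|^2\le2\int(|g|^2+|g'|^2)$. Hence
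\[
\int|\widehat\nu_Q(cu,u)|^2\lambda(dc)\le CN^{-\sigma'}\int_{|v|\le CN}\big(|\widehat\nu_Q(v,u)|^2+|\partial_v\widehat\nu_Q(v,u)|^2\big)dv.
\]
Integrate in $u$, apply (\ref{eq:ball}) with $g=1$ and $g(e)=e_1$, and sum over $N=1,2,4,\ldots$. Since $\tau-\sigma'+1-d+\epsilon<2\epsilon-\kappa<0$, this yields
\begin{equation}\label{eq:avg}
\int\mathcal E(Q,c)\lambda(dc)\le Cr^{-2\epsilon}\Big(1+\sum_NN^{\tau-\sigma'+1-d+\epsilon}\Big)\le Cr^{-2\epsilon}.
\end{equation}
By (ii), for almost every $p$ the measure $c(\cdot,p)_*\rho$ is a countable sum of such measures $\lambda$. Applying (\ref{eq:avg}) to $Q_n(p)$, then the Borel--Cantelli lemma and Fubini's theorem, we find that for $\rho$-almost every $s$,
\begin{equation}\label{eq:typical}
\sup_n2^{-3\epsilon n}\mathcal E(Q_n(p),c(s,p))<\infty\qquad\text{for $\Gamma$-almost every }p\in K.
\end{equation}

Fix an $s$ for which (i) holds for almost every $p$, and (\ref{eq:typical}) holds for all the countably many choices of $\epsilon$ and $K$. Write $\Psi=\Psi_s$. Given an integer $l$, call a dyadic square $Q$ of side $r$ \emph{good} if there are $a,b,c$ with $1/l\le|b|\le l$, $|c|\le l$ and
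\begin{equation}\label{eq:good}
\sup_Q|\Psi-a-b\pi_c|\le lr^{1+\eta},\qquad\mathcal E(Q,c)\le lr^{-3\epsilon}.
\end{equation}
Let $K_n$ be the set of $p\in K$ such that $Q_j(p)$ is good for $l\le j\le n$, and let $K_\infty=\bigcap_{n\ge l}K_n$. By (i) and (\ref{eq:typical}), the sets $K_\infty$ cover almost all of $K$ as $l$ varies. We may thus fix $l$ and work on $K_\infty$.

\medskip\noindent\emph{Step 2: the case $\tau>1$.}
Let $m_n=\Psi_*(\Gamma|_{K_n})$ for $l\le n\le\infty$. These measures decrease to $m_\infty$, so $\sum_n\|m_n-m_{n+1}\|<\infty$ in total variation. Write $g_h=h^{-1}g(\cdot/h)$. Take a smooth compactly supported probability density $\varphi$, and let $h_n=2^{-n(1+\eta/2)}$. Then $\varphi_{h_{n+1}}-\varphi_{h_n}=\chi_{h_n}$ for a fixed smooth compactly supported $\chi$ with integral zero. In particular, $|\widehat\chi(u)|^2\le C|u|^{\tau-1}$.

Let $Q$ be good, of side $r=2^{-n}$. Translating $\chi_{h_n}$ by $lr^{1+\eta}$ or less changes it by at most $Cr^{\eta/2}$ in $L^1$. So (\ref{eq:good}) gives
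\[
\|\Psi_*(\Gamma_K|_Q)*\chi_{h_n}\|_1\le Cr^{\eta/2}\Gamma_K(Q)+r^d\|((\pi_c)_*\nu_Q)*\chi_h\|_1,\qquad h=r^{\eta/2}/|b|,
\]
with $\chi$ reflected if $b<0$. The last convolution is supported in an interval of bounded length. By the Cauchy--Schwarz inequality and Plancherel's theorem, its $L^1$ norm is at most $C\{h^{\tau-1}\mathcal E(Q,c)\}^{1/2}$. Summing over the squares that meet $K_n$ and using (\ref{eq:count}), we obtain
\[
\|m_n*(\varphi_{h_{n+1}}-\varphi_{h_n})\|_1\le Cr^{\eta/2}+Cr^{\eta(\tau-1)/4-5\epsilon/2}.
\]
This is summable in $n$ when $\epsilon<\eta(\tau-1)/10$. Since
\[
m_{n+1}*\varphi_{h_{n+1}}-m_n*\varphi_{h_n}=(m_{n+1}-m_n)*\varphi_{h_{n+1}}+m_n*(\varphi_{h_{n+1}}-\varphi_{h_n}),
\]
the sequence $m_n*\varphi_{h_n}$ converges in $L^1$. Its weak limit is $m_\infty$, which is therefore absolutely continuous.

\medskip\noindent\emph{Step 3: the case $\tau<1$.}
By (\ref{eq:good}), the oscillation of $\Psi$ on a good square of side $r$ is at most $C_1r$. For such a square and any fixed $C_0$, Esseen's concentration inequality gives
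\begin{align}
&(\Gamma_K\times\Gamma_K)\{(p,q)\in Q^2:|\Psi(p)-\Psi(q)|\le C_0r^{1+\eta}\}
\le r^{2d}(\nu_Q\times\nu_Q)\{|\pi_c(e-e')|\le Cr^\eta\}\notag\\
&\qquad\le Cr^{2d+\eta}\int_{|u|\le r^{-\eta}}|\widehat\nu_Q(cu,u)|^2du\le Cr^{2d+\eta\tau-3\epsilon}.\label{eq:pairs}
\end{align}
Put $n'=\lceil n/(1+\eta)\rceil$, so that $2^{-n}\le4\cdot2^{-n'(1+\eta)}$. Consider the conditions
\begin{gather}
\Gamma_K(Q_n(p))\ge2^{-n(d+2\epsilon)},\label{eq:c1}\\
\Gamma_K\{q\in Q_{n'}(p):|\Psi(q)-\Psi(p)|\le(C_1+2)2^{-n}\}\le2^{-n'(d+\eta\tau-5\epsilon)}.\label{eq:c2}
\end{gather}
By (\ref{eq:count}), the points of $K$ violating (\ref{eq:c1}) have mass at most $C2^{-\epsilon n}$. By (\ref{eq:count}), (\ref{eq:pairs}) and Markov's inequality, the points of $K_\infty$ violating (\ref{eq:c2}) have mass at most $C2^{-\epsilon n'}$. Hence almost all of $K_\infty$ is covered, as $n_0$ varies, by the sets $K^*\subset K_\infty$ on which both conditions hold for all $n\ge n_0$. We may take $n_0$ so large that $l\le n'\le n/(1+\eta/2)$ for $n\ge n_0$.

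Fix $x\in\R$, and let $N_n$ count the squares of side $2^{-n}$ meeting $E_n=\{p\in K^*:|\Psi(p)-x|\le2^{-n}\}$. Each lies in a square counted by $N_{n'}$. Within one such larger square, choose $p\in E_n$. All the smaller counted squares in it are contained in the set in (\ref{eq:c2}), and each has the mass required by (\ref{eq:c1}). As $\eta n'\ge n-n'$, we get for $n\ge n_0$
\[
N_n\le N_{n'}\,2^{n(d+2\epsilon)-n'(d+\eta\tau-5\epsilon)}\le N_{n'}\,2^{(n-n')(d-\tau)+7\epsilon n}.
\]
Iterate along $n,n',n'',\ldots$, which decreases geometrically until it falls below $n_0$. This gives $N_n\le C2^{n(d-\tau+C_\eta\epsilon)}$, where $C_\eta$ depends only on $\eta$. Thus
\[
\Gamma(E_n)\le CN_n2^{-n(d-\epsilon)}\le C2^{-n\{\tau-(C_\eta+1)\epsilon\}},
\]
uniformly in $x$. It follows that $\dim\Psi_*(\Gamma|_{K^*})\ge\tau-(C_\eta+1)\epsilon$. Taking countable unions and letting $\epsilon\to0$ completes the proof.
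\end{proof}

\subsection{Moving the end points of a block}

In this subsection $y$ is a fixed bounded Borel function satisfying G1 and G2, with graph measure $\Gamma$. For planar points $p=(s,x)$ and $q=(t,x')$ with $0<s<t<1$, not necessarily on the graph, define
\begin{equation}\label{eq:window}
L=t-s,\qquad z=x'-x,\qquad A_{\phi,k}=\int_s^t\phi\Big(\frac{v-s}{L}\Big)\{y(v)-x\}^kdv,\quad\phi\in\mathcal A.
\end{equation}
Note that $A_{\phi,0}=L\int_0^1\phi$.

We also use these quantities as formal symbols. Choose a vector space basis of $\mathcal A$ containing the monomials and $\phi_1,\ldots,\phi_m$. Regard $z$ and the $A_{\phi,k}$, with $\phi$ in the basis and $k\ge1$, as indeterminates, and extend $A_{\phi,k}$ linearly in $\phi$. Let $\mathcal R$ be the ring of polynomials in these indeterminates whose coefficients are finite sums $\sum c_\gamma L^\gamma$ with real exponents. Let $\mathcal K$ be its field of fractions. Each $\psi\in\mathcal K$, written as a fraction, defines through (\ref{eq:window}) a function $\psi(p,q)$, which we set to zero where it is undefined.

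Put $\Theta_+\phi(v)=v\phi'(v)$ and $\Theta_-\phi(v)=(1-v)\phi'(v)$. Define four derivations of $\mathcal K$, acting on the powers $L^\gamma$ by the chain rule:
\begin{equation}\label{eq:fields}
\begin{array}{lll}
V_+L=1,&V_+z=0,&V_+A_{\phi,k}=\phi(1)z^k-L^{-1}A_{\Theta_+\phi,k},\\[2pt]
W_+L=0,&W_+z=1,&W_+A_{\phi,k}=0,\\[2pt]
V_-L=-1,&V_-z=0,&V_-A_{\phi,k}=-L^{-1}A_{\Theta_-\phi,k},\\[2pt]
W_-L=0,&W_-z=-1,&W_-A_{\phi,k}=-kA_{\phi,k-1}.
\end{array}
\end{equation}
The derivations $W_+$ and $W_-$ represent $\partial/\partial x'$ and $\partial/\partial x$, both on and off the graph. For a linear functional $\Lambda$ on $\mathcal A$, let $\partial_{\Lambda,k}$ be the derivation which sends $A_{\phi,k}$ to $\Lambda(\phi)$ and annihilates $L$, $z$ and the $A_{\phi,k'}$ with $k'\ne k$. Evaluation on the generators shows that
\begin{equation}\label{eq:comm}
\partial_{\Lambda,k}V_\pm-V_\pm\partial_{\Lambda,k}=-L^{-1}\partial_{\Lambda\circ\Theta_\pm,k}.
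\end{equation}

Call a point $(t,y(t))$ of the graph \emph{regular} if the bound in G1 holds at $t$.

\begin{lemma}\label{lem:taylor}
Let $p,q$ be regular points, and suppose that the denominator of $\psi\in\mathcal K$ does not vanish at $(p,q)$. Then, as $e\to0$ in $\R^2$,
\begin{align*}
\psi(p,q+e)&=\psi(p,q)+e_1V_+\psi(p,q)+e_2W_+\psi(p,q)+O(|e|^{1+\eta}),\\
\psi(p+e,q)&=\psi(p,q)+e_1V_-\psi(p,q)+e_2W_-\psi(p,q)+O(|e|^{1+\eta}).
\end{align*}
\end{lemma}
\begin{proof}
By the chain rule it suffices to treat $A_{\phi,k}$. If the range of integration is frozen at $[s,t]$, the integral is a smooth function of $e$, and its derivatives give all the terms in (\ref{eq:fields}) except $\phi(1)z^k$. By regularity, the remaining integral over $[t,t+e_1]$ is $e_1\phi(1)z^k+O(|e|^{1+\eta})$. The one over $[s,s+e_1]$ is $O(|e|^{1+\eta})$, because $k\ge1$ and $x=y(s)$.
\end{proof}

\begin{lemma}\label{lem:nonzero}
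If $P\in\mathcal R$ is nonzero, then $P(p,q)\ne0$ for $\Gamma\times\Gamma$-almost every pair with $s<t$.
\end{lemma}
\begin{proof}
Fix a regular point $p$ and a Borel set $B\subset(s,1)$ of positive measure. Let $\mathcal J$ be the ideal of all elements of $\mathcal R$ that vanish at $(p,(t,y(t)))$ for almost every $t\in B$. By Fubini's theorem it suffices to show that $\mathcal J=\{0\}$.

Let $P\in\mathcal J$, and let $B'$ be the set of regular times in $B$ at which $P=0$ and $W_+P\ne0$. For $t\in B'$, Lemma \ref{lem:taylor} gives $y(t')-y(t)=O(|t'-t|)$ as $t'\to t$ within $B'$. So $B'$ is a countable union of sets on which $y$ is Lipschitz, and the graph over $B'$ has Hausdorff dimension at most $1$. By G2, $B'$ is null. Thus $\mathcal J$ is stable under $W_+=\partial/\partial z$. Consequently, when an element of $\mathcal J$ is expanded in powers of $z$, each coefficient belongs to $\mathcal J_0$, the set of elements of $\mathcal J$ that are free of $z$.

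If $P\in\mathcal J_0$, then $P$ is a function of $t$ alone, with derivative $V_+P$ at regular times. This derivative vanishes almost everywhere on $B$, so $V_+P\in\mathcal J$. Write $V_+=V_0+\sum_{k\ge1}z^k\partial_{\Lambda_0,k}$, where $\Lambda_0(\phi)=\phi(1)$ and $V_0$ does not involve $z$. Extracting coefficients shows that $\mathcal J_0$ is stable under $V_0$ and under each $\partial_{\Lambda_0,k}$. Identity (\ref{eq:comm}) also holds with $V_0$ in place of $V_+$. Hence $\mathcal J_0$ is stable under $\partial_{\Lambda_n,k}$ for all $n$, where $\Lambda_n=\Lambda_0\circ\Theta_+^n$.

Now $\Lambda_n(\phi)$ is the $n$-th derivative of $u\mapsto\phi(\exp u)$ at $0$. By analyticity the $\Lambda_n$ separate the elements of $\mathcal A$, so their restrictions span the dual of any finite-dimensional subspace. Therefore $\mathcal J_0$ is stable under the partial derivatives in all the indeterminates $A_{\phi,k}$. If $\mathcal J\ne\{0\}$, repeated differentiation produces a nonzero element $\sum c_\gamma L^\gamma$ of $\mathcal J$. Such a function has only isolated zeros in $L>0$, a contradiction.
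\end{proof}

For a subspace $E$ with $\mathcal P\subset E\subset\mathcal A$, let $\mathcal K_E$ be the subfield generated by the $L^\gamma$, $z$ and the $A_{\phi,k}$ with $\phi\in E$. In $\mathcal K_{\mathcal P}$ we use the generators
\[
B_{j,k}=L^jA_{v^j,k}=\int_s^t(v-s)^j\{y(v)-x\}^kdv,\qquad j\ge0,\ k\ge1.
\]
The \emph{order} of a nonzero finite sum $\sum_\gamma L^\gamma P_\gamma(z,B)$, with polynomials $P_\gamma$, is the least $\gamma$ such that $P_\gamma\ne0$. Orders add under multiplication, so $\ord(P/P')=\ord P-\ord P'$ is well defined. We call $\psi\in\mathcal K$ \emph{admissible} if either $\psi\notin\mathcal K_{\mathcal P}$, or $\psi$ is a nonzero element of $\mathcal K_{\mathcal P}$ with $\ord\psi\ne0$.

The next lemma says that the slope of an admissible statistic is admissible.

\begin{lemma}\label{lem:closed}
Let $\psi$ be admissible, and let $(V,W)$ be $(V_+,W_+)$ or $(V_-,W_-)$. Then $V\psi\ne0$. If also $W\psi\ne0$, then $V\psi/W\psi$ is admissible.
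\end{lemma}
\begin{proof}
\emph{Case 1: $\psi\in\mathcal K_{\mathcal P}$ has order $\gamma\ne0$.} From (\ref{eq:fields}),
\[
V_+B_{j,k}=L^jz^k,\quad V_-B_{j,k}=-jB_{j-1,k},\quad W_+B_{j,k}=0,\quad W_-B_{j,k}=-kB_{j,k-1},
\]
where $B_{j,0}=L^{j+1}/(j+1)$. In the variables $(L,z,B)$, the derivations $W_\pm$ and $V_\pm\mp\partial_L$ thus have polynomial coefficients and do not differentiate $L$. They cannot lower the order. On the other hand, since $\gamma\ne0$, the quotient rule shows that $\partial_L\psi$ has order exactly $\gamma-1$. Hence $V\psi$ is nonzero and has order $\gamma-1$. If $W\psi\ne0$, then $\ord(V\psi/W\psi)\le-1$.

\emph{Case 2: $\psi\notin\mathcal K_{\mathcal P}$.} Choose $E\supset\mathcal P$ with $\psi\in\mathcal K_E$ and with $\dim(E/\mathcal P)$ minimal. This dimension is finite and positive. Let $\Theta=\Theta_\pm$ correspond to $V$; it maps $\mathcal P$ into $\mathcal P$.

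We claim that $\Theta E\not\subset E$. Otherwise the Cayley--Hamilton theorem gives a nonzero polynomial $g$ with $g(\Theta)E\subset\mathcal P$. But $g(\Theta_+)$ multiplies the $n$-th Taylor coefficient at $0$ by $g(n)$, and $g(\Theta_-)$ multiplies the $n$-th Taylor coefficient at $1$ by $g(-n)$. These factors are nonzero for large $n$, which would force $E=\mathcal P$.

So there is a linear functional $\Lambda$ that vanishes on $E$ but not on $\Theta E$. Each $\partial_{\Lambda,k}$ annihilates $\mathcal K_E$, and (\ref{eq:comm}) gives
\[
\partial_{\Lambda,k}V\psi=-L^{-1}\partial_{\Lambda\circ\Theta,k}\psi.
\]
If the right side vanished for every $k$, then $\psi$ would lie in $\mathcal K_{E'}$, where $E'=E\cap\ker(\Lambda\circ\Theta)$. Since $\mathcal P\subset E'\subsetneq E$, this contradicts minimality. Hence $V\psi\notin\mathcal K_E$, whereas $W\psi\in\mathcal K_E$. It follows that $V\psi\ne0$, and that $V\psi/W\psi\notin\mathcal K_{\mathcal P}$ when $W\psi\ne0$.
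\end{proof}

\subsection{Proof of the main theorem}

We first prove a deterministic statement.

\begin{theorem}\label{thm:path}
Let $y$ be a bounded Borel function satisfying G1 and G2, and let $\psi$ be admissible. If $(s,t)$ is uniformly distributed on $\{0<s<t<1\}$, then $\psi((s,y(s)),(t,y(t)))$ has a density.
\end{theorem}
\begin{proof}
Fix closed intervals $I_-,I_+\subset(0,1)$ with $\max I_-<\min I_+$, and an irrational $\kappa\in(0,1)$. Let $\Gamma_\pm$ be the restriction of $\Gamma$ to the points above $I_\pm$ at which its local dimension exceeds $1+2\kappa$. By the density theorem, restriction leaves the local dimension unchanged almost everywhere. By G2, countably many choices of $I_-$, $I_+$ and $\kappa$ exhaust almost all pairs. So it suffices to show that $\psi_*(\Gamma_-\times\Gamma_+)$ is absolutely continuous.

For $0\le j\le\lceil1/\kappa\rceil$, we prove the following by induction.
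\begin{quote}
$(\mathrm C_j)$\quad For every admissible $\psi$, the measures $\psi(p,\cdot)_*\Gamma_+$, for $\Gamma_-$-almost every $p$, and $\psi(\cdot,q)_*\Gamma_-$, for $\Gamma_+$-almost every $q$, have dimension at least $j\kappa$ if $j\kappa<1$, and are absolutely continuous if $j\kappa>1$.
\end{quote}
The statement $(\mathrm C_0)$ is trivial. Assume $(\mathrm C_j)$ with $j\kappa<1$, and let $\psi$ be admissible. By Lemma \ref{lem:nonzero}, we may discard the pairs at which any of the nonzero numerators or denominators appearing below vanishes. We treat $\psi(p,\cdot)$. The argument for $\psi(\cdot,q)$ is the same, with the signs exchanged.

Suppose first that $W_+\psi=0$. Then, near almost every $q$, the function $\psi(p,\cdot)$ does not depend on the second coordinate. Since $y$ is continuous at regular times, Lemmas \ref{lem:taylor} and \ref{lem:closed} show that $t\mapsto\psi(p,(t,y(t)))$ has the nonzero derivative $V_+\psi$ almost everywhere. Almost all of $I_+$ is then a countable union of sets on which this map is bi-Lipschitz. So $\psi(p,\cdot)_*\Gamma_+$ is absolutely continuous, which implies the required conclusion.

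Suppose next that $W_+\psi\ne0$, and put $c=V_+\psi/W_+\psi$. By Lemma \ref{lem:taylor}, $\psi(p,\cdot)$ has slope $c(p,q)$ at $q$ for almost every pair. By Lemma \ref{lem:closed}, $c$ is admissible. Hence $(\mathrm C_j)$, applied to $c$ at the \emph{other} end point, gives $\dim c(\cdot,q)_*\Gamma_-\ge j\kappa$ for almost every $q$. Proposition \ref{pro:gain}, applied to $\Gamma_+$ with $\rho=\Gamma_-$ and $\sigma=j\kappa$, gives the conclusion of $(\mathrm C_{j+1})$.

For $j=\lceil1/\kappa\rceil$ we have $j\kappa>1$, and Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $0<s<t<1$, the process $Y_{s,t}(v)=L^{-H}\{Y(s+Lv)-Y(s)\}$ has the law of $Y$. Take $y=Y$, $p=(s,Y(s))$ and $q=(t,Y(t))$ in (\ref{eq:window}). The variables (\ref{eq:vars}) of $Y_{s,t}$ are then
\[
\xi_0=L^{-H}z,\qquad\xi_{j,k}=L^{-1-j-kH}B_{j,k},\qquad\zeta_{i,k}=L^{-1-kH}A_{\phi_i,k}.
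\]
This substitution turns a nonzero polynomial into a nonzero element of $\mathcal R$, and turns $R$ into some $\psi\in\mathcal K$. In case (i), $\psi\notin\mathcal K_{\mathcal P}$. In case (ii), $\ord\psi=\deg P_2-\deg P_1\ne0$. So $\psi$ is admissible in both cases.

For any measurable set $\mathcal B$ of paths on $[0,1]$, Fubini's theorem gives
\[
\PP(Y\in\mathcal B)=2\,\E\,\big|\{(s,t):0<s<t<1,\ Y_{s,t}\in\mathcal B\}\big|.
\]
By Proposition \ref{pro:graph}, almost every path satisfies G1 and G2. For $\mathcal B=\{P_2=0\}$, the right side is zero by Lemma \ref{lem:nonzero}. The same applies to $P_1-aP_2$ for every real $a$, unless $R$ is constant. This proves (a). For $\mathcal B=\{R\in N\}$, with $N$ a Lebesgue null Borel set, the right side is zero by Theorem \ref{thm:path}. This proves (b).
\end{proof}

\section{Examples}\label{sec:examples}

In the first two examples, $Y$ is any process satisfying S1 and S2.

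\begin{example}[Other normalizers]
For an integer $k\ge1$, the polynomial $\int_0^1\{Y(v)-vY(1)\}^{2k}dv$ has degree $2k+2kH$. So $Y(1)$ divided by the $L^{2k}$ norm of the bridge has a density. Next, the cosine series normalizer (see M\"uller, 2007) leads, for a fixed number $m\ge1$ of terms, to
\[
\frac{Y(1)}{(2m^{-1}\sum_{j=1}^mG_j^2)^{1/2}},\qquad G_j=(-1)^jY(1)+\pi j\int_0^1\sin(\pi jv)Y(v)dv.
\]
Its square falls under case (i), so it too has a density.
\end{example}

\begin{example}[Local alternatives and quadratic functionals]
If the mean is displaced by $\delta n^{H-1}\ell(n)$, the limit in (\ref{eq:T}) becomes $\{Y(1)+\delta\}/D$. It has a density for every $\delta$, by case (ii). Case (ii) also covers $D^2$ and $Y(1)^2/\int_0^1Y^2$, functionals of the kind that occur in tests for stationarity and for a unit root.
\end{example}

The last example shows that some restriction on the statistic is necessary.

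\begin{example}[Singular limits]\label{ex:singular}
Fix $H\in(0,1)$ and an even integer $b$ with $b^H\ge4$. Let $h$ be the $1$-periodic extension of the indicator of $[1/2,1)$. Let $(\theta_i)_{i\in\Z}$ have the Haar distribution on the compact group of sequences in $\R/\Z$ satisfying $\theta_{i+1}=b\theta_i$, and let $U$ be an independent uniform variable on $[0,1)$. Define
\[
Y(t)=\sum_{i\in\Z}b^{-H(i+U)}\{h(b^{i+U}t+\theta_i)-h(\theta_i)\}.
\]
On a bounded interval, the $i$-th term is not identically zero with probability $O(b^i)$. So almost surely only finitely many terms with $i<0$ contribute there, and the series converges uniformly to a c\`adl\`ag function. The same bound gives $\E|Y(1)|<\infty$.

A shift of time rotates $(\theta_i)$. A dilation of time rotates $U$ modulo $1$ and shifts the index $i$. Both operations preserve the joint law, so $Y$ is $H$-sssi. It is the limit in (\ref{eq:ip}) for the centered stationary sequence $X_i=Y(i)-Y(i-1)$.

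Let $f(x)=\sum_{j\ge0}b^{-Hj}h(b^jx)$. Its values lie in the Cantor set $\mathcal C$ of all sums $\sum_{j\ge0}b^{-Hj}e_j$ with $e_j\in\{0,1\}$, whose box dimension is $\delta=\log2/(H\log b)$. Starting the series for $Y$ at a sufficiently negative index shows that, almost surely, there are $0\le s<t\le2$ such that, with $L=t-s$,
\begin{equation}\label{eq:rep}
Y(v)=L^{-H}\{f(s+Lv)-f(s)\},\qquad0\le v\le1.
\end{equation}
Since $b^H\ge4$, a sum $\sum_jb^{-Hj}e_j$ with integers $|e_j|\le2$ vanishes only if all the $e_j$ do. In particular $f$ is constant on no interval, and S2 holds. Thus $T$ has a density. We now give three objects that do not, when $b$ is large. Write $x=f(s)$ and $x'=f(t)$.

\medskip\noindent\emph{(a) Batch means.}
With $m\ge2$ batches, the limit is the Student statistic of the increments $Y(j/m)-Y((j-1)/m)$, $1\le j\le m$. If its denominator vanishes, then $Y(2/m)=2Y(1/m)$. By the preceding remark on digits this forces $Y(1/m)=0$, an event of probability zero. By (\ref{eq:rep}) and scale invariance, the statistic is therefore a locally Lipschitz function of a point of $\mathcal C^{m+1}$. Its law is singular as soon as $(m+1)\delta<1$.

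\medskip\noindent\emph{(b) A ratio with equal degrees.}
For an integer $k\ge1$, let
\[
R(Y)=\frac{\int_0^1Y(v)^{2k}\{Y(1)-Y(v)\}^{2k+1}dv}{Y(1)\int_0^1Y(v)^{2k}\{Y(1)-Y(v)\}^{2k}dv}.
\]
The numerator and the denominator both have degree $1+(4k+1)H$. Only the numerator involves $\xi_{0,4k+1}$, so $R$ is not constant, and $R(Y)$ has no atoms by Theorem \ref{thm:main}(a). By (\ref{eq:rep}),
\[
R(Y)=\frac{N_1}{(x'-x)N_0},\qquad N_i=\int_s^t\{f(v)-x\}^{2k}\{x'-f(v)\}^{2k+i}dv.
\]
As $b$ is even, the oscillation of $f$ on a $b$-adic interval of length $b^{-n}$ is $O(b^{-Hn})$. Hence rounding $s$ and $t$ down to multiples of $b^{-n}$, while keeping $x$ and $x'$ fixed, changes $N_i$ by $O(r)$, where $r=b^{-n(1+2kH)}$. After rounding, $N_i$ is a uniformly Lipschitz function of $(x,x')\in\mathcal C^2$. So the possible values of $(N_0,N_1,x'-x)$ are covered by $O(b^{2n}r^{-2\delta})$ balls of radius $O(r)$. They form a set of dimension at most $2/(1+2kH)+2\delta$, which is less than $1$ for large $k$ and $b$. The law of $R(Y)$ is then singular continuous.

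\medskip\noindent\emph{(c) Joint laws.}
By (\ref{eq:rep}), each variable in (\ref{eq:vars}) is a locally Lipschitz function of $(s,t,x,x')$, a point in a set of dimension at most $2+2\delta$. If $\delta<1/2$, any three of these variables have a singular joint law, although every non-constant polynomial in them has a density.
\end{example}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Algom, A., Rodriguez Hertz, F. and Wang, Z. (2026). Absolutely continuous convolutions and projections of fractal measures. arXiv:2609.36035.
\item Bai, S. and Taqqu, M. S. (2017). On the validity of resampling methods under long memory. \emph{Ann. Statist.} 45.
\item Bai, S., Taqqu, M. S. and Zhang, T. (2016). A unified approach to self-normalized block sampling. \emph{Stochastic Process. Appl.} 126, 2465--2493.
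\item Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.
\item Falconer, K. J. (1982). Hausdorff dimension and the exceptional set of projections. \emph{Mathematika} 29.
\item Falconer, K. J. (1997). \emph{Techniques in Fractal Geometry}. Wiley.
\item Feng, D.-J. and Hu, H. (2009). Dimension theory of iterated function systems. \emph{Comm. Pure Appl. Math.} 62.
\item Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16.
\item Hochman, M. and Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. \emph{Ann. of Math.} 175.
\item Jin, X. and Sahlsten, T. (2026). Absolute continuity of projections and dimension conservation for self-similar sets and measures. arXiv:2609.29301.
\item Keleti, T. and Shmerkin, P. (2019). New bounds on the dimensions of planar distance sets. \emph{Geom. Funct. Anal.} 29.
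\item Kesten, H. (1975). Sums of stationary sequences cannot grow slower than linearly. \emph{Proc. Amer. Math. Soc.} 49, 205--211.
\item Lamperti, J. (1962). Semi-stable stochastic processes. \emph{Trans. Amer. Math. Soc.} 104.
\item Liu, B. (2026). Lebesgue measure of distance sets with regular pins and multi-scale Mizohata--Takeuchi-type estimates. Preprint.
\item Lobato, I. N. (2001). Testing that a dependent process is uncorrelated. \emph{J. Amer. Statist. Assoc.} 96.
\item Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. \emph{Ann. Probab.} 1.
\item Maker, P. T. (1940). The ergodic theorem for a sequence of functions. \emph{Duke Math. J.} 6, 27--30.
\item Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\item M\"uller, U. K. (2007). A theory of robust long-run variance estimation. \emph{J. Econometrics} 141.
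\item O'Brien, G. L. and Vervaat, W. (1983). Marginal distributions of self-similar processes with stationary increments. \emph{Z. Wahrsch. Verw. Gebiete} 64, 129--138.
\item Orponen, T., Shmerkin, P. and Wang, H. (2024). Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem. \emph{Geom. Funct. Anal.} 34.
\item Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Math. J.} 102.
\item Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. Ser. B} 72.
\item Shigekawa, I. (1980). Derivatives of Wiener functionals and absolute continuity of induced measures. \emph{J. Math. Kyoto Univ.} 20.
\item Vervaat, W. (1985). Sample path properties of self-similar processes with stationary increments. \emph{Ann. Probab.} 13, 1--27.
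\end{list}}

\end{document}
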